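# Identifying Causal Effects by Bounding the Roughness of Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An unobserved common cause usually prevents the identification of causal effects, and an a priori bound on its strength yields only an interval. We show that for finite-state processes observed in continuous time, a qualitative assumption gives exact identification. Given the hidden variables, the observed process is Markov. The hidden variables may have any dimension, vary in time, and act on all transition rates with unknown strength and functional form. If the rates are Hölder continuous in time with exponent above 1/2, then all interventional distributions are identified from a finite observation period if and only if the causal graph has no 2-cycle. With 2-cycles, the remaining ambiguity decays exponentially in the length of follow-up, and an infinite period identifies the whole causal model. The exponent 1/2 is the exact threshold: below it, identification fails for two binary variables.

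## 1 INTRODUCTION

Whether a drug relieves a symptom can rarely be read off observational records, because an unobserved U may drive both. [Geiger et al., 2014] showed that a bound on the strength of confounding bounds the gap between observed dependence and causal effect. Two of their scenarios rest on differences of scale. In one, patients recover on the very day they take a drug, and a common cause is judged unable to fix dates so precisely. In the other, the treatment varies much faster than the back-door dependence.

These arguments give the existence of an effect, or a bound on it. We ask how much such an argument can give at most. For processes that can revisit their states, it gives all interventional distributions, without any numerical knowledge about the confounding.

### 1.1 THE FORMAL SETTING

Each unit of a population carries a hidden variable U, possibly an entire trajectory. Given U, the observed variables $X^1,\dots,X^d$ form a time-inhomogeneous composable Markov process, or continuous-time Bayesian network [Schweder, 1970, Nodelman et al., 2002]. U is a common cause of all observed variables and is not affected by them. It may also modify their effects on each other.

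We observe the distribution of the path of $X$ on $[0,T)$, where $0<T\le\infty$. A unit makes only finitely many jumps in a bounded period, so its own rates cannot be learned.

### 1.2 RELATED WORK

**Information theoretic bounds** (see [Geiger et al., 2014, Jiang et al., 2023, Jung and Kang, 2026]): These apply to static data. In general they yield intervals of positive length.

**Identification in continuous time**: Available results use graphical restrictions on the hidden processes [Røysland et al., 2025], instruments [Pennig et al., 2026], or observability of the latent state [Wendland et al., 2026]. We use none of these.

**Timing of events** (see [Abbring and van den Berg, 2003, Honoré, 1993, Evdokimov, 2011]): This is the closest line of work. It identifies duration models despite unobserved heterogeneity, using proportionality restrictions or heterogeneity that is shared across spells. Self-controlled designs [Farrington, 1995] and time-scale separation for spike trains [Saccomano et al., 2024] likewise target particular effect parameters. Here the heterogeneity varies in time and has no prescribed form. In exchange, we exclude absorbing states.

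**Mixtures of Markov chains** (see e.g. [Diaconis and Freedman, 1980, Spaeh and Tsourakakis, 2024]): These results concern time-homogeneous chains.

**Reciprocal classes** (see [Conforti and Léonard, 2017, Conforti et al., 2017]): This theory describes mixtures of the bridges of *one* chain. The quantities $\ell$ and $\Phi$ below are its closed-walk and integrated arc characteristics, and inserting loops into paths is also an idea from that literature. We show that the distribution of *random* characteristics can be recovered from a mixture.

### 1.3 OUR APPROACH

The argument has three steps.

- *Loops.* A quick excursion multiplies the likelihood of a unit by a product of its rates. Repeated excursions therefore reveal all moments of such products.
- *Fast switching.* Rapid alternation between states imitates a fractional occupation of these states, like chattering in optimal control. This turns the observed density into a Laplace transform, as for mixtures of exponential families [Barndorff-Nielsen, 1965]. The error is a quadratic variation, which is the origin of the exponent 1/2.
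- *Eigenvalues.* Without 2-cycles, the quantities still missing for an intervention are eigenvalues of matrices that are already revealed.

Section 3 proves the results in Table 1. Section 4 treats outcomes measured once and sampled data.

Table 1: Overview. "Slow" refers to a Hölder exponent above 1/2.

| Sec. | Rates | Graph | $T$ | Conclusion |
|---|---|---|---|---|
| 3.1 | right-continuous | no 2-cycle | any | law of unit-level rate ratios identified |
| 3.3 | slow | given | finite | all effects identified iff no 2-cycle |
| 3.4 | slow | unknown | finite | effects until time $t$ identified up to $Ce^{-c(T-t)}$ |
| 3.4 | slow | unknown | infinite | whole model identified |
| 3.5 | exponents below 1/2 | $X\to Y$ | any | effect not identified |

## 2 PREREQUISITES

### 2.1 CAUSAL MODELS AND INTERVENTIONS

Variable $i$ has a finite range $\mathcal X_i$ with at least two elements. It also has a set $E_i$ of permitted transitions between distinct values, along which every value can be reached from every other. Let $\mathcal X=\prod_i\mathcal X_i$ and fix a reference state $o\in\mathcal X$. We write $x^{i:a}$ for $x$ with coordinate $i$ replaced by $a$. A *move* is a pair $(x,x^{i:a})$ with $(x_i,a)\in E_i$. A *walk* is a finite sequence of consecutive moves.

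A *mechanism* consists of an initial state $X_0$ and, for each move, a right-continuous rate $t\mapsto q_t(x,x')$ on $[0,T)$. It defines a Markov chain. Let $\bar q^{\,k}_t(x)$ be the total rate of the moves of coordinate $k$ from $x$, and let $\bar q_t=\sum_k\bar q^{\,k}_t$.

A *causal model* is a probability distribution $\mu$ on mechanisms whose rates all lie in $[1/K,K]$, for some finite $K$. The σ-algebra is generated by $X_0$ and the values of the rates. One draws $U=(X_0,q)$ from $\mu$ and runs the chain. Equating $U$ with the mechanism loses nothing, since hidden variables matter only through the mechanism they select.

The model is *compatible* with a directed graph $G$ on $\{1,\dots,d\}$ if the rates of coordinate $i$ depend on $x$ only through $x_i$ and the parents $\mathrm{pa}(i)$. A *2-cycle* is a pair of arrows $i\to j$, $j\to i$. A graph without 2-cycles may contain longer cycles.

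For $0<\gamma\le1$, the model is *γ-regular* if for every $\tau<T$ the Hölder constant

$$H=\max_{(x,x')}\ \sup_{0\le s<t\le\tau}\frac{|q_t(x,x')-q_s(x,x')|}{(t-s)^\gamma}$$

satisfies $\mathbb E\,e^{\lambda H^2}<\infty$ for some $\lambda>0$. It is *slow* if it is γ-regular for some $\gamma>1/2$. By Fernique's theorem, this includes rates that are Lipschitz functions of time and of a hidden Gaussian process with γ-Hölder paths, $\gamma>1/2$.

We use the node-splitting do-operator of [Geiger et al., 2014]. An *intervention* $\xi$ specifies, as a right-continuous step function of $t$, a set $A_t$ of variables together with values for them. Under $\xi$, the move $(x,x^{i:a})$ has rate $q_t(\tilde x,\tilde x^{i:a})$, where $\tilde x$ is $x$ with the coordinates in $A_t\setminus\{i\}$ set to the specified values. The distribution of $U$ is unchanged.

Let $P^\xi_\tau$ be the resulting law of the path on $[0,\tau]$. For the graph $X\to Y$, it determines both $p(Y|\mathrm{do}\,X{=}\xi)$ and $p(Y|X{=}x,\mathrm{do}\,X{=}\xi)$, hence also the effect of treatment on the treated.

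A quantity is *identified* in a class of models if it agrees in any two models of the class that have the same observed law on $[0,T)$. The constants $K,\gamma,\lambda$ need not be known.

Two chains with the same initial state and rates $q,q'$ can be coupled to jump together as often as possible. Hence, under any common intervention, the total variation distance between their laws on $[0,t]$ is at most

$$|\mathcal X|\int_0^t\max_{(x,x')}|q_s(x,x')-q'_s(x,x')|\,ds.\tag{1}$$

### 2.2 DENSITIES OF TRAJECTORIES

In all identification proofs, $\mu$ and $\mu'$ are two models with the same observed law, $\nu=\mu-\mu'$, and $0<\tau<T$. We choose constants valid for both models and consider only mechanisms with the properties assumed in the statement at hand.

A *trajectory* $\omega$ on $[0,\tau]$ is a walk $x_0,\dots,x_m$ with jump times $0\le t_1\le\dots\le t_m\le\tau$. Ties are allowed. Its likelihood is

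$$L(\omega)=1\{X_0=x_0\}\prod_{l=1}^m q_{t_l}(x_{l-1},x_l)\,\exp\Big(-\int_0^\tau\bar q_t(\omega_t)\,dt\Big),$$

where $\omega_t$ is the state at time $t$. For distinct jump times, $\int L(\omega)\,d\mu$ is the density of the observed path.

**Lemma 1.** *Every trajectory satisfies*

$$\int L(\omega)\,d\nu=0.\tag{2}$$

*Proof.* On $[0,\tau+\delta]\subset[0,T)$ the two densities agree for almost all strictly increasing jump times. Choose such times $t_l'\in(t_l,t_l+\delta)$ and let $\delta\to0$. Right-continuity and bounded convergence give (2). □

Call a σ-algebra $\mathcal F$ on mechanisms *revealed* if $\int\varphi L(\omega)\,d\nu=0$ for all $\omega$ and all bounded $\mathcal F$-measurable $\varphi$. Then $\mathcal F$-measurable quantities and the path on $[0,\tau]$ have the same joint law in both models.

We will enlarge revealed σ-algebras using the monotone class theorem in the following form. If a finite signed measure annihilates all finite products of members of a family of bounded functions, including the empty product, then it annihilates every bounded function measurable with respect to that family.

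## 3 THE RELATION BETWEEN OBSERVED TIMING AND CAUSAL EFFECT

### 3.1 IDENTIFYING THE INSTANTANEOUS EFFECTS

The *weight* $\ell_t(c)$ of a walk $c$ is the product of the rates of its moves at time $t$. Let $\mathcal F_0$ be generated by the weights of closed walks at times $t\le\tau$. If two walks have the same start and end, the ratio of their weights is $\mathcal F_0$-measurable, because both can be closed by the same return walk.

**Lemma 2.** *$\mathcal F_0$ is revealed.*

*Proof.* Call a closed walk a *tour* if it visits all states. After a cyclic rotation, a tour $c$ can be inserted into any trajectory at any time $t\le\tau$, with all its jumps at $t$. This multiplies $L(\omega)$ by $\ell_t(c)$. Repeating the insertion, (2) gives

$$\int \ell_{s_1}(c_1)\cdots\ell_{s_n}(c_n)\,L(\omega)\,d\nu=0$$

for all tours $c_k$ and times $s_k$. So the tour weights generate a revealed σ-algebra. It equals $\mathcal F_0$, since any closed walk followed by a tour is a tour. □

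The instantaneous effects of the other variables on variable $i$ in a given unit are the *rate ratios*

$$q_t(\tilde x,\tilde x^{i:a})\,/\,q_t(x,x^{i:a}),\qquad \tilde x_i=x_i .$$

**Theorem 1.** *Let $G$ have no 2-cycle. For mechanisms compatible with $G$, all rate ratios at times $t\le\tau$ are $\mathcal F_0$-measurable. Hence their joint law with the path on $[0,\tau]$ is identified among all models compatible with $G$.*

*Proof.* By telescoping, it suffices to treat $\tilde x=x^{j:b}$ with $j\ne i$ and $(x_j,b)\in E_j$. If $j\notin\mathrm{pa}(i)$, the ratio is 1. Otherwise $i\notin\mathrm{pa}(j)$. Compare the walk from $x$ that moves first $j$ to $b$ and then $i$ to $a$ with the walk that uses the opposite order. The move of $j$ has the same rate in both. So the ratio of their weights is the rate ratio. □

Theorem 1 needs no continuity, so it covers confounders that jump. In particular, it identifies which arrows of $G$ are active. It does not give interventional distributions, which also involve differences of rates.

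### 3.2 SEPARATING A TRAJECTORY FROM ITS ENDPOINTS

A *gauge* assigns to each state $x$ a fixed finite product $f_t(x)$ of rates at time $t$, with $f_t(o)=1$, such that

$$r_t(x,x'):=q_t(x,x')\,f_t(x)/f_t(x')$$

is $\mathcal F_0$-measurable for all moves and all $t\le\tau$. For instance, $f_t(x)$ can be the weight of a fixed walk from $o$ to $x$. Given a gauge, define

$$h_t(x)=f_t(x)\,e^{-\int_0^t\bar q_s(o)ds},\qquad \Phi_t(x)=-\log\frac{h_t(x)}{h_0(x)}-\int_0^t\bar q_s(x)\,ds .$$

Then $\Phi_t(o)=0$. On $[0,\tau]$, the functions $\Phi$, $\log h$ and $\log r$ are uniformly bounded. Let $\mathcal F_1$ be generated by $\mathcal F_0$ and all $\Phi_t(x)$ with $t\le\tau$.

In the likelihood, a jump contributes $r_t(x,x')\,h_t(x')/h_t(x)$. A stay in $x$ from $s$ to $t$ contributes $e^{\Phi_t(x)-\Phi_s(x)}h_t(x)/h_s(x)$. The factors $h$ telescope. With $t_0=0$ and $t_{m+1}=\tau$ we obtain

$$L(\omega)=w_{x_0}(x_m)\,B(\omega),\tag{3}$$

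where

$$w_a(z)=1\{X_0=a\}\frac{h_\tau(z)}{h_0(a)},\qquad B(\omega)=\prod_{l=1}^m r_{t_l}(x_{l-1},x_l)\prod_{l=0}^m e^{\Phi_{t_{l+1}}(x_l)-\Phi_{t_l}(x_l)}.$$

For fixed $\omega$, the factor $B(\omega)$ is $\mathcal F_1$-measurable and bounded away from $0$ and $\infty$. Therefore a σ-algebra $\mathcal F\supset\mathcal F_1$ is revealed if and only if

$$\int\varphi\,w_a(z)\,d\nu=0\quad\text{for all }a,z\text{ and all bounded }\mathcal F\text{-measurable }\varphi.\tag{4}$$

The same telescoping applies on $[t,\tau]$. Integrating over all trajectories from $x$ to $z$ shows that the transition matrix of the chain has the form

$$\Pi_{t,\tau}(x,z)=B_{t,\tau}(x,z)\,h_\tau(z)/h_t(x),\tag{5}$$

with an $\mathcal F_1$-measurable matrix $B_{t,\tau}$.

**Lemma 3.** *If both models are slow, then $\mathcal F_1$ is revealed, for any gauge.*

*Proof.* Fix $a,z$ and a bounded $\mathcal F_0$-measurable $\varphi$. Divide $[0,\tau]$ into $n$ equal intervals $J$, and choose a probability vector $\theta_J$ on $\mathcal X$ for each. Refine this partition into $N$ equal intervals, the $k$th of which lies in $J(k)$. Write $\Delta_J$ and $\Delta_k$ for increments over these intervals.

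For $y_1,\dots,y_N\in\mathcal X$, take a trajectory from $a$ to $z$ that stays in $y_k$ during the $k$th interval. The states are connected by instantaneous walks at the grid points. The product of the factors $r$ along this trajectory is $\mathcal F_0$-measurable and has a bounded reciprocal. Lemma 2 lets us divide it out, and (3) gives

$$\int\varphi\,w_a(z)\prod_{k=1}^N e^{\Delta_k\Phi(y_k)}\,d\nu=0 .$$

Averaging over independent $y_k\sim\theta_{J(k)}$ yields

$$\int\varphi\,w_a(z)\prod_{k=1}^N\Big(\sum_y\theta_{J(k)}(y)\,e^{\Delta_k\Phi(y)}\Big)d\nu=0.\tag{6}$$

By Jensen's inequality and Hoeffding's lemma, any probability vector $\theta$ and real vector $v$ satisfy

$$0\le\log\sum_y\theta(y)e^{v_y}-\sum_y\theta(y)v_y\le\tfrac12\max_y v_y^2 .$$

Moreover, $|\Delta_k\Phi(y)|\le C(1+H)N^{-\gamma}$ for a constant $C$. So the product in (6) equals

$$\exp\Big(\sum_{J,y}\theta_J(y)\Delta_J\Phi(y)+\epsilon_N\Big),\qquad 0\le\epsilon_N\le C^2(1+H^2)N^{1-2\gamma}.$$

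Since $\gamma>1/2$, we have $\epsilon_N\to0$. For large $N$, the integrand is dominated by a constant times $e^{\lambda H^2}$. Hence

$$\int\varphi\,w_a(z)\exp\Big(\sum_J\sum_{y\ne o}\theta_J(y)\Delta_J\Phi(y)\Big)d\nu=0 .$$

The variables $\theta_J(y)$ with $y\ne o$ range over a set with nonempty interior. The left side is an entire function of them, because $\Phi$ is bounded. Thus all its derivatives vanish, and $\varphi\,w_a(z)\,\nu$ annihilates every polynomial in the increments $\Delta_J\Phi(y)$.

As $n$ is arbitrary and $\Phi_0=0$, it annihilates every polynomial in the $\Phi_t(y)$ with $t/\tau$ rational. By continuity, these functions together with $\mathcal F_0$ generate $\mathcal F_1$. The monotone class theorem gives (4) for $\mathcal F_1$. □

### 3.3 IDENTIFYING ALL INTERVENTIONAL DISTRIBUTIONS

The vector $h_t$ is in general not revealed. The next lemma extracts what we need from it.

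**Lemma 4.** *Let $\mathcal F\supset\mathcal F_1$ be revealed, and let $(\zeta_\alpha)$ be a family of bounded measurable functions. Suppose that for each $\alpha$ there are a time $t\le\tau$ and a bounded $\mathcal F$-measurable matrix $N_\alpha$ with $N_\alpha h_t=\zeta_\alpha h_t$. Then $\mathcal F$ and the $\zeta_\alpha$ generate a revealed σ-algebra.*

*Proof.* The rows of $\Pi_{t,\tau}$ sum to one, so (5) gives $B_{t,\tau}h_\tau=h_t$. By Liouville's formula, $\det\Pi_{t,\tau}=\exp(-\int_t^\tau\sum_x\bar q_s(x)\,ds)$. Hence $B_{t,\tau}$ is bounded and has a bounded inverse.

The matrix $M_\alpha=B_{t,\tau}^{-1}N_\alpha B_{t,\tau}$ is therefore bounded and $\mathcal F$-measurable, and $M_\alpha h_\tau=\zeta_\alpha h_\tau$. Since the vector $w_a$ is a multiple of $h_\tau$,

$$\zeta_{\alpha_1}\cdots\zeta_{\alpha_n}\,w_a=M_{\alpha_1}\cdots M_{\alpha_n}\,w_a .$$

Multiply by a bounded $\mathcal F$-measurable $\varphi$ and integrate against $\nu$. The right side gives zero by (4). The monotone class theorem now gives (4) for the enlarged σ-algebra. □

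**Theorem 2.** *Let $T<\infty$. All interventional distributions $P^\xi_\tau$, $\tau<T$, are identified among the slow models compatible with $G$ if and only if $G$ has no 2-cycle.*

*Proof of sufficiency.* **A product gauge.** Let $f^i_t(y)$ be the weight of a fixed walk from $o$ to $o^{i:y}$ that moves only coordinate $i$, with $f^i_t(o_i)=1$. Put $f_t(x)=\prod_i f_t^i(x_i)$. Then

$$r_t(x,x^{i:a})=\frac{q_t(x,x^{i:a})}{q_t(o^{i:x_i},o^{i:a})}\cdot\frac{f^i_t(x_i)\,q_t(o^{i:x_i},o^{i:a})}{f^i_t(a)} .$$

The first factor is $\mathcal F_0$-measurable by Theorem 1. The second compares two walks from $o$ to $o^{i:a}$. So $f$ is a gauge, and Lemma 3 applies.

Define $D_jg(x)=g(x)-g(x^{j:o_j})$ and $D_S=\prod_{j\in S}D_j$. The function $\log h_t$ is additive in the coordinates. For $|S|\ge2$ we therefore have $D_S\Phi_t=-\int_0^tD_S\bar q_s\,ds$. Differentiating in $t$ shows that

$$D_S\bar q_t\ \text{ is }\mathcal F_1\text{-measurable for }|S|\ge2,\ t\le\tau.\tag{7}$$

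**Splitting the total rate among the variables.** Let $\mathcal H_m$ be generated by $\mathcal F_1$ and all $D_S\bar q^{\,k}_t(x)$ with $|S|\ge m$, $k\notin S$ and $t\le\tau$. Then $\mathcal H_d=\mathcal F_1$ is revealed. We show by downward induction that $\mathcal H_1$ is revealed.

Suppose $\mathcal H_{m+1}$ is revealed, where $m\ge1$. Take $|S|=m$ and $k\notin S$. If $S\not\subset\mathrm{pa}(k)$, then $D_S\bar q^{\,k}_t=0$ and there is nothing to add.

Otherwise, the absence of 2-cycles gives $k\notin\mathrm{pa}(j)$ for all $j\in S$, so $D_k\bar q^{\,j}_t=0$. With $S'=S\cup\{k\}$, it follows that

$$D_{S'}\bar q^{\,k}_t=D_{S'}\bar q_t-\sum_{l\notin S'}D_{S'}\bar q^{\,l}_t .$$

By (7), this is $\mathcal H_{m+1}$-measurable. Fix $t$ and $x$, and write

$$D_S\bar q^{\,k}_t(x^{k:y})=\zeta+b(y),\qquad \zeta=D_S\bar q^{\,k}_t(x^{k:o_k}),\quad b(y)=D_{S'}\bar q^{\,k}_t(x^{k:y}).$$

Since $b$ is $\mathcal H_{m+1}$-measurable, only $\zeta$ is new. By the definition of $r$, every state $v$ satisfies

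$$\bar q^{\,k}_t(v)\,f^k_t(v_k)=\sum_{a:(v_k,a)\in E_k}r_t(v,v^{k:a})\,f^k_t(a).$$

Apply $D_S$ in the variable $v$ and evaluate at $v=x^{k:y}$. As $k\notin S$, this gives

$$(\zeta+b(y))f^k_t(y)=\sum_aR(y,a)f^k_t(a),$$

with a bounded $\mathcal F_0$-measurable matrix $R$. In other words, $(R-\mathrm{diag}\,b)f^k_t=\zeta f^k_t$.

Let $N$ act on functions on $\mathcal X$ by applying $R-\mathrm{diag}\,b$ in coordinate $k$. Since $h_t$ is a product over coordinates, $Nh_t=\zeta h_t$. Lemma 4, applied to all these $\zeta$ at once, shows that $\mathcal H_m$ is revealed.

**Interventions.** The likelihood under $\xi$ is $L(\omega)\Psi(\omega)$. Here $\Psi(\omega)$ is a product of rate ratios and of exponentials of time integrals of differences $\bar q^{\,k}_t(x)-\bar q^{\,k}_t(\tilde x)$ with $\tilde x_k=x_k$. Each such difference is a signed sum of values of $D_j\bar q^{\,k}_t$ with $j\ne k$. So $\Psi(\omega)$ is bounded and $\mathcal H_1$-measurable. Hence $\int L(\omega)\Psi(\omega)\,d\nu=0$, and the interventional densities agree. □

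*Proof of necessity.* Let $i\to j\to i$. Consider the reference chain that starts in $o$ and has all rates equal to 1. Let $Q$ be its generator, and $Q_l$ the generator of coordinate $l$.

If $\eta_t(x)>0$ solves $\partial_t\eta+Q\eta=0$, its Doob transform is the chain with rates $\eta_t(x')/\eta_t(x)$. Its likelihood is the reference likelihood times $\eta_\tau(x_m)/\eta_0(o)$.

For $l=i,j$, choose a nonconstant $g^l:\mathcal X_l\to[-\frac12,\frac12]$ and set $g^l_t=e^{(T-t)Q_l}g^l$. These functions take values in the same interval. They are nonconstant, because the matrix exponential is invertible and fixes constants. Three positive solutions are

$$\eta^\pm_t(x)=(1\pm g^i_t(x_i))(1\pm g^j_t(x_j)),\qquad \eta_t(x)=\tfrac12(\eta_t^++\eta_t^-)(x)=1+g^i_t(x_i)g^j_t(x_j).$$

Let $\mu$ select the transform by $\eta^\pm$ with probability $\eta_0^\pm(o)/(2\eta_0(o))$. Let $\mu'$ always select the transform by $\eta$. Both models are slow and compatible with $G$, and they have the same observed law.

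In $\mu$, no observed variable acts on another. In $\mu'$, setting $X^i\equiv y$ makes $X^j$ a Markov chain whose move from $b$ to $a$ has rate

$$\frac{1+g^i_t(y)g^j_t(a)}{1+g^i_t(y)g^j_t(b)} .$$

Fix $0<t<\tau$. Some move has $g^j_t(a)\ne g^j_t(b)$, and its rate depends on $y$. The rates are continuous and every state has positive probability at time $t$, so the law of $X^j$ depends on $y$. Thus the two models disagree on some intervention. □

### 3.4 IDENTIFYING EFFECTS IN THE PRESENCE OF FEEDBACK

The ambiguity just constructed is concentrated near the end of the observation period. The next theorem shows that this is always the case.

**Theorem 3.** *Let $\mu,\mu'$ be slow models with rates in $[1/K,K]$ and the same observed law. No graph is assumed.*

*(a) If $T=\infty$, then $\mu=\mu'$.*

*(b) If $T<\infty$, then for all interventions $\xi$ and all $t<T$,*

$$\|P^\xi_t-P'^{\,\xi}_t\|_{TV}\le Ce^{-c(T-t)},$$

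*where $C,c>0$ depend only on $K$ and $|\mathcal X|$.*

*Proof.* Take any gauge. For $s<\tau$, the chain conditioned on $X_\tau=o$ has rates

$$q^{(\tau)}_s(x,x')=q_s(x,x')\frac{\Pi_{s,\tau}(x',o)}{\Pi_{s,\tau}(x,o)}=r_s(x,x')\frac{B_{s,\tau}(x',o)}{B_{s,\tau}(x,o)},$$

where we used (5). These rates are $\mathcal F_1$-measurable. By Lemma 3, $(X_0,q^{(\tau)})$ has the same law in both models.

Any two states are joined by a walk of fewer than $|\mathcal X|$ moves. So all entries of $\Pi_{s,s+1}$ are at least some $\delta=\delta(K,|\mathcal X|)>0$. For $\tau-s\ge1$ this gives $\Pi_{s,\tau}(x,o)\ge\delta$. Doeblin's coupling also gives

$$|\Pi_{s,\tau}(x,o)-\Pi_{s,\tau}(x',o)|\le(1-\delta)^{\lfloor\tau-s\rfloor}.$$

Consequently,

$$|q^{(\tau)}_s(x,x')-q_s(x,x')|\le K\delta^{-1}(1-\delta)^{\lfloor\tau-s\rfloor}.\tag{8}$$

For (a), let $\tau\to\infty$. By (8), all finite-dimensional distributions of $(X_0,q)$ agree.

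For (b), let $t\le\tau-1$. By (1) and (8), replacing $q$ by $q^{(\tau)}$ changes each model's interventional law on $[0,t]$ by at most $C'e^{-c(\tau-t)}$. After the replacement, the two laws coincide. Now let $\tau\uparrow T$. The case $T-t\le1$ is covered by enlarging $C$. □

Part (a) identifies the graph, all interventional distributions, and the distribution of effects across units.

### 3.5 THE THRESHOLD 1/2

Below the exponent 1/2, the error $\epsilon_N$ in Lemma 3 need not vanish. The covariation of the confounder's influences on two variables can then offset part of the effect of one on the other. The following construction is in the spirit of stochastic localization [Eldan, 2013]. For the stochastic calculus used, see [Karatzas and Shreve, 1991].

**Theorem 4.** *For every $T\le\infty$, there are two models for binary variables with graph $X\to Y$ that are γ-regular for all $\gamma<1/2$, have the same observed law, and differ in the law of $Y$ under $\mathrm{do}\,X\equiv1$.*

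*Proof.* **The confounder.** Let $\kappa\in\{1,2\}$ and $g(\beta)=\max(2-\cosh\beta,0)$. For a Brownian motion $W$, consider

$$d\beta=-4\sinh\beta\,ds+2\kappa\sqrt{g(\beta)}\,dW,\qquad d\alpha=2(\sinh\beta-\sinh\alpha)\,ds+2\kappa^{-1}\sqrt{g(\beta)}\,dW,$$

with $\alpha_0=\beta_0=0$.

After truncating its drift far from the origin, the first equation has bounded continuous coefficients, so it has a weak solution. This solution stays in $\{\cosh\beta\le2\}$, because outside that interval the noise vanishes and the drift points inward. In particular, $g(\beta)+\cosh\beta=2$.

The difference $\alpha-\beta/\kappa^2$ solves a pathwise ordinary differential equation whose right side points inward at large values. This defines $\alpha$ and bounds it by a constant.

Each of $\alpha,\beta$ is a Lipschitz function plus a Brownian motion run with a Lipschitz clock, with deterministic Lipschitz bounds. By Fernique's theorem, their γ-Hölder constants have Gaussian tails for every $\gamma<1/2$.

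**The models.** Fix a small $\varepsilon<T$. The states are $(x,y)\in\{\pm1\}^2$, and the initial state is $(-1,1)$. At time $t=\varepsilon-s\in[0,\varepsilon]$,

$$X\text{ flips at rate }e^{-\alpha_sx},\qquad Y\text{ flips at rate }(2-xy)\,e^{-\beta_sy}.$$

For $t>\varepsilon$ we use these formulas with $\alpha=\beta=0$. Define $\mu_\kappa$ by reweighting the law of $(\alpha,\beta)$ with the density $c_\kappa Z$, where $c_\kappa$ normalizes and

$$Z=\exp\Big(\frac{\beta_\varepsilon-\alpha_\varepsilon}{2}+\int_0^\varepsilon\Big[\cosh\alpha_s+2\cosh\beta_s-\frac{\kappa^2+\kappa^{-2}}2g(\beta_s)\Big]ds\Big).$$

This density is bounded, so $\mu_\kappa$ is γ-regular for all $\gamma<1/2$.

**The observed laws agree.** Let $\omega$ be a trajectory on $[0,\varepsilon]$ from $(-1,1)$, and let $(x_s,y_s)$ be its state at time $\varepsilon-s$. Let $R(\omega)$ be the product of the factors $2-xy$ over the jumps of $Y$.

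Apart from these factors, each jump rate is the ratio of the values of $e^{(\alpha_sx+\beta_sy)/2}$ after and before the jump. Summation by parts shows that the product of all jump rates, multiplied by $e^{(\beta_\varepsilon-\alpha_\varepsilon)/2}$, is

$$R(\omega)\exp\Big(\tfrac12\int_0^\varepsilon(x_s\,d\alpha_s+y_s\,d\beta_s)\Big).$$

The total rate is

$$\bar q=\cosh\alpha+2\cosh\beta+x(\sinh\beta-\sinh\alpha)-2y\sinh\beta-xy\cosh\beta .$$

Put $\sigma_s=\sqrt{g(\beta_s)}\,(x_s/\kappa+\kappa y_s)$, so that $\frac12\sigma^2=\frac12(\kappa^2+\kappa^{-2})g+xyg$. Inserting the equations for $\alpha$ and $\beta$, and using $g+\cosh\beta=2$, we get

$$Z\,L(\omega)=R(\omega)\,e^{2\int_0^\varepsilon x_sy_sds}\,\mathcal E_\omega,\qquad \mathcal E_\omega=\exp\Big(\int_0^\varepsilon\sigma\,dW-\tfrac12\int_0^\varepsilon\sigma^2ds\Big).$$

Since $\sigma$ is bounded, $\mathbb E\,\mathcal E_\omega=1$. So the observed density is $p(\omega)=c_\kappa R(\omega)e^{2\int xy\,ds}$. It integrates to one, which forces $c_1=c_2$. After time $\varepsilon$ the two models have the same deterministic rates. Their observed laws therefore agree on $[0,T)$.

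**The effects differ.** Let $\pi_\kappa$ be the probability that $Y\equiv1$ on $[0,\varepsilon]$ under $\mathrm{do}\,X\equiv1$. On trajectories with $y\equiv1$, the intervention multiplies the likelihood by $e^I$, where

$$I=\int_0^\varepsilon(1-x_s)\Lambda_s\,ds,\qquad\Lambda_s=e^{-\beta_s}.$$

Hence $\pi_\kappa=\int_{\{y\equiv1\}}p(\omega)\,\mathbb E_\omega[e^I]\,d\omega$, where $\mathbb E_\omega$ denotes expectation after reweighting by $\mathcal E_\omega$.

By Girsanov's theorem and Itô's formula, under $\mathbb E_\omega$ the bounded process $\Lambda$ starts at 1 and has generator $\mathcal A_{x_s}$, where

$$\mathcal A_x=b_x(\Lambda)\,\partial+\kappa^2\Lambda\,k(\Lambda)\,\partial^2,\qquad k(\Lambda)=4\Lambda-1-\Lambda^2,\quad b_x(\Lambda)=2-2\Lambda^2-x\,k(\Lambda).$$

Uniformly in $\omega$ and $s\le\varepsilon$, Itô's formula gives $\mathbb E_\omega(\Lambda_s-1)^2=O(\varepsilon)$ and $\mathbb E_\omega b_x(\Lambda_s)=-2x+O(\varepsilon)$. Therefore

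$$\mathbb E_\omega\Lambda_s=1-2\int_0^sx_u\,du+O(\varepsilon^2).$$

With $I_0=\int_0^\varepsilon(1-x_s)\,ds$, the Cauchy–Schwarz inequality gives $\mathbb E_\omega(I-I_0)^2=O(\varepsilon^3)$. Thus

$$\mathbb E_\omega e^I=e^{I_0}\big(1+\mathbb E_\omega(I-I_0)\big)+O(\varepsilon^3),$$

which depends on $\kappa$ only through a term $O(\varepsilon^3)$. Trajectories on which $X$ jumps have total mass $O(\varepsilon)$. They contribute $O(\varepsilon^4)$ to $\pi_1-\pi_2$.

There remains the trajectory with $x\equiv-1$, which has mass $1-O(\varepsilon)$. For it, repeated use of Itô's formula gives

$$\mathbb E_\omega e^I=\sum_{n=0}^3\psi_n(1)\frac{\varepsilon^n}{n!}+O(\varepsilon^4),\qquad\psi_n=(\mathcal A_{-1}+2\Lambda)^n1 .$$

We compute $\psi_1=2\Lambda$, $\psi_2=2+8\Lambda-2\Lambda^2$ and $\psi_3(1)=24-8\kappa^2$. Altogether,

$$\pi_1-\pi_2=4\varepsilon^3+O(\varepsilon^4),$$

which is nonzero for small $\varepsilon$. □

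## 4 PROTOTYPICAL SCENARIOS

### 4.1 AN OUTCOME MEASURED ONCE

Suppose that the treatment $X$ is monitored continuously, while the outcome $Y$ is measured once, at a time $s\in(0,T)$. Let $Y$ have arbitrary range, be drawn from a kernel $p(\cdot|X_s,U)$, and have no influence on $X$. We regard this kernel as part of $U$. Then $U,X_s,Y$ form the confounding scenario of [Geiger et al., 2014].

**Proposition 1.** *Among models with continuous rates, the joint law of $X$ and $Y$ identifies their joint law when $Y$ receives any fixed value $x$ in place of $X_s$.*

*Proof.* Fix $\tau\in(s,T)$ and an event $A$ for $Y$. Equality of the observed laws gives $\int L(\omega)\,p(A|\omega_s,U)\,d\nu=0$ for almost all $\omega$.

Take any trajectory $\omega$ and insert a tour $c$ at time $s$. Move the jumps at $s$ up to a visit to $x$ slightly earlier, and the others slightly later. By continuity, in the limit

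$$\int L(\omega)\,\ell_s(c)\,p(A|x,U)\,d\nu=0 .$$

So the signed measure $\ell_s(c)\,p(A|x,U)\,\nu$ satisfies (2), which is all that the proof of Lemma 2 uses. Choosing $\varphi=1/\ell_s(c)$ gives $\int L(\omega)\,p(A|x,U)\,d\nu=0$, as claimed. □

### 4.2 DATA SAMPLED ON A GRID

On a fixed grid, slow confounding can imitate any positive distribution. This shows that the assumptions place no fixed limit on the strength of confounding.

**Proposition 2.** *Let $0=s_0<\dots<s_n<T$. Every strictly positive distribution $\pi$ on $\mathcal X^{n+1}$ is the law of $(X_{s_0},\dots,X_{s_n})$ in a slow model without arrows.*

*Proof.* For each sequence $v\in\mathcal X^{n+1}$, start in $v_0$ and steer each coordinate separately. Use large rates along a spanning tree directed towards its next target and small rates elsewhere, smoothed in time. The chain then follows $v$ with probability arbitrarily close to one.

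The stochastic matrix $M$ whose rows are the resulting laws is thus arbitrarily close to the identity. Then $\pi M^{-1}$ is a positive probability vector. Use it as the mixing distribution. □

Once some bounds on the rates and their roughness are fixed, however large, a sufficiently fine grid suffices. Fix $T<\infty$, a graph $G$ without 2-cycles, $K$, $\gamma>1/2$ and $H_0$. Let $\mathcal M$ consist of the models compatible with $G$ whose rates lie in $[1/K,K]$ and have γ-Hölder constant at most $H_0$.

**Corollary 1.** *For all $\tau<T$ and $\eta>0$ there is a $\delta>0$ with the following property. If the laws of $(X_{k\delta})_{k\delta<T}$ in two models of $\mathcal M$ are within $\delta$ in total variation, then $\sup_\xi\|P^\xi_\tau-P'^{\,\xi}_\tau\|_{TV}\le\eta$.*

*Proof.* Otherwise there are counterexamples $\mu_n,\mu_n'$ with $\delta_n\to0$. By the Arzelà–Ascoli theorem, the admissible mechanisms form a compact set in the uniform metric. Along a subsequence, $\mu_n\to\mu$ and $\mu_n'\to\mu'$ in Wasserstein distance, with limits in $\mathcal M$. By (1), their path laws converge in total variation, uniformly over interventions.

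Rounding finitely many fixed times down to the grid changes the observed states with probability $O(\delta_n)$. So $\mu$ and $\mu'$ have the same observed law. By Theorem 2 they have the same interventional laws, a contradiction. □

Consequently, fitting a model of $\mathcal M$ to the empirical law on this grid by minimum distance estimates all $P^\xi_\tau$ within $\eta$. The probability of success tends to one with the number of independent units, uniformly over $\mathcal M$.

## 5 CONCLUSIONS

We examined the intuition that a common cause cannot account for the fine timing of events. For Markov dynamics that can revisit their states, it leads to exact identification. The threshold for the roughness of the confounder is the Hölder exponent 1/2. On a finite period, 2-cycles are the only graphical obstruction, and follow-up removes their effect at an exponential rate.

The results assume that no hidden variable mediates between observed ones, so delayed effects must pass through observed states. Absorbing outcomes are not covered, and we leave the endpoint $\gamma=1/2$ open. The proofs use rare bursts of transitions, so estimation may need very large samples. Corollary 1 gives uniform consistency but no rate.
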